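# GMRESR on Nested Subdomains: Nearly Linear Arithmetic Cost for Elliptic Grid Problems without a Coarse Grid

Claude

*Autonomous unpublished manuscript*

Van der Vorst and Vuik observed that their method GMRESR can call itself, and that its preconditioner may be built per subdomain. The obstacle to a deep recursion is that the iteration counts of the levels multiply. We show that, in a least squares form of the recursion, the counts add if every subdomain keeps its search directions. This holds for every nonsingular matrix in exact arithmetic, provided that the tolerance shrinks per level by a sufficiently large fixed power of the order times the condition number $\kappa$.

As a consequence, on a grid of $N^d$ points the method solves nonsingular, uniformly elliptic, second order Dirichlet difference systems to relative residual $\varepsilon$ in $O(N^d\log^{6d+4}(N\kappa/\varepsilon))$ operations. The systems may be unsymmetric and indefinite. The coefficients need only be bounded, and the constant depends on their bounds. The same estimate holds for locally coupled matrices whose small singular values obey a Weyl-type count on subdomains. The method is deterministic and has no coarse grid, no eigenvalue problems and no numerical set-up phase.

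KEY WORDS  GMRESR  Nested iterations  Domain decomposition  Unsymmetric linear systems  Complexity

## 1. Introduction

The GMRESR method [24] was designed to reduce the work and memory needed for an unsymmetric system $Ax=b$. Its outer iteration is GCR [7], and its search directions come from an arbitrary inner solver. Three possibilities are mentioned in [24] but not analysed: the inner solver may be GMRESR itself, it may treat parts of the domain separately, and the stored directions define an approximation to $A^{-1}$ by rank-one updates [6]. We show that their combination brings the cost of elliptic problems to within logarithmic factors of the size of the grid.

Existing theory does not suggest this. Bounds for methods with a variable preconditioner [1, 19], including the recent ones in [11, 12], estimate the number of outer steps from the quality of the inner solves. When such bounds are applied recursively, the counts multiply. Recursive Krylov multigrid cycles [17] can afford this because the problem shrinks on every level. In a recursion over subdomains (see [20] for a computational study) the total size does not shrink. Moreover, the scalability theory of Schwarz methods rests on a coarse space [23].

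Keeping search directions for later right-hand sides is an established technique [9, 21], and in [22] the search space of a domain decomposition method is enriched adaptively during the iteration. We know of no bound for the total cost when directions are kept on all levels of a recursion. The difficulty is that every inner solver is then inexact and nonlinear, and changes whenever it learns a new direction.

We prove two main results, both in exact arithmetic. Let $A$ have order $n$ and condition number at most $\kappa$, and let the relative tolerance at depth $j$ be $\theta^{j+1}$ with $\theta\le(2n\kappa)^{-12}$.

1. For every nonsingular $A$, a subdomain solver needs at most one step per call, apart from a number of extra steps that is bounded *over all calls together*. The bound is the numerical rank of a Schwarz error operator times a factor linear in the depth. Hence the iteration counts of the levels add (Theorem 4.1).
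2. On a grid of $N^d$ points, work and memory are $N^d$ times a power of $\log(N\kappa/\varepsilon)$ for two classes of nonsingular matrices (Theorem 5.1). The first consists of uniformly elliptic Dirichlet difference systems with bounded coefficients. The second is defined algebraically, by local coupling and a count of small singular values. The constants depend on the bounds that define the classes.

Nearly linear elliptic solvers of other kinds are well known, and have smaller bounds than ours. They are given a coarse space or construct one beforehand, as in multigrid for rough coefficients [18], or they compress the inverse explicitly, relying on [3, 10]. Bootstrap multigrid [4] learns its coarse spaces from test vectors in a set-up phase. As far as we know, Theorem 5.1 is the first nearly linear bound for a Krylov–Schwarz iteration that does none of these things. The ordinary search directions take over the role of the coarse spaces on all levels.

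Section 2 contains the basic ideas and section 3 the iteration scheme. The iteration counts are analysed in section 4, and work and memory in section 5. Section 6 gives examples, one of which shows that the counts do multiply if the directions are not kept.

## 2. Rank-one updates and subdomain corrections

Let $A$ be real and nonsingular of order $n\ge2$. All norms are Euclidean, and $\kappa$ is any upper bound for $\|A\|\,\|A^{-1}\|$. The method below is invariant under scaling of $A$, so in sections 2–4 we take $\|A\|=1$.

A *subdomain* $\Omega$ is a set of unknowns. We write $A_\Omega$ for the corresponding columns of $A$, $W_\Omega$ for their span, and $P_\Omega$ for the orthogonal projection onto $W_\Omega$. The singular values of $A_\Omega$ lie in $[1/\kappa,1]$, so that

$$\kappa^{-1}\|P_\Omega r\|\le\|A_\Omega^Tr\|\le\|P_\Omega r\|. \tag{2.1}$$

The subdomain problem is to minimize $\|f-Au\|$ over the vectors $u$ supported in $\Omega$, as in the block methods of [8]. It has a unique solution even if the principal submatrix on $\Omega$ is singular.

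Let $\Omega=\Omega'\cup\Omega''$, where the parts may overlap. Exact corrections on $\Omega'$ and then on $\Omega''$ multiply the projected residual $P_\Omega r$ by

$$E_\Omega=(I-P_{\Omega''})(I-P_{\Omega'}):\;W_\Omega\to W_\Omega .$$

**Definition 2.1.** *The number of singular values of $E_\Omega$ that exceed $\tau$ is denoted by $\rho_\Omega(\tau)$.*

**Lemma 2.1.** *We have $\|E_\Omega\|\le1-\gamma$ with $\gamma=1/(2\kappa^2)$.*

*Proof* Let $p\in W_\Omega$ and $q=(I-P_{\Omega'})p$. The vector $A^{-1}q$ is supported in $\Omega$. Let $v$ be its part outside $\Omega'$, so that $Av\in W_{\Omega''}$ and $\|Av\|\le\kappa\|q\|$. Since $q\perp W_{\Omega'}$,

$$\|q\|^2=q^TAv\le\kappa\,\|P_{\Omega''}q\|\,\|q\| .$$

Hence $\|E_\Omega p\|^2=\|q\|^2-\|P_{\Omega''}q\|^2\le(1-\kappa^{-2})\|p\|^2$. ■

GMRESR produces pairs $(u_i,c_i)$ with $c_i=Au_i$ orthonormal, and $\sum u_ic_i^T$ acts as $A^{-1}$ on the span of the $c_i$. If $E_\Omega$ has low numerical rank, then the two corrections fail in only a few directions. These directions do not depend on the right-hand side. The idea is to pay for them once, by keeping the pairs from one call to the next.

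## 3. A recursion over subdomains

We take a finite binary tree of subdomains. The root, at depth $0$, contains all unknowns, and every node $\Omega$ that is not a leaf is the union of its children $\Omega'$ and $\Omega''$. Each such node owns a list of pairs $(u_i,c_i)$. The list is initially empty and persists between calls.

*Nested GMRESR algorithm*

```
function u = NEST(Ω, f)                     (Ω has depth j)

0. Leaf:     if Ω is a leaf, return the u supported in Ω
             that minimizes ‖f − Au‖;
1. Start:    u = Σ u_i c_iᵀ f;   r = f − Σ c_i c_iᵀ f;
             (sums over the list of Ω)
2. Iterate:  while ‖A_Ωᵀ r‖ > θ^(j+1) ‖A_Ωᵀ f‖ do
                 v = NEST(Ω′, r);
                 v = v + NEST(Ω″, r − Av);
                 c = Av;
                 for each (u_i, c_i) in the list of Ω do
                     α = c_iᵀ c;  c = c − α c_i;  v = v − α u_i;
                 v = v/‖c‖;  c = c/‖c‖;
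                 append (v, c) to the list of Ω;
                 u = u + v cᵀ r;  r = r − c cᵀ r;
3. Finish:   if the loop was executed exactly once,
             delete the pair just appended;
             return u.
```

The system $Ax=b$ is solved by calling the root with $f=b$. One pass through the while-loop is a *step*. A step that is not the first of its call is an *extra step*.

*Remarks*

1. Part 2 is the GMRESR iteration of [24], with two recursive calls as its inner solver.
2. Apart from the tree, the only parameter is $\theta$. The numbers $\rho_\Omega$ occur only in the analysis.
3. On a leaf with one unknown, the correction is the LSQR step restricted to that unknown. For this reason the LSQR-switch of [24] is not needed, as the next section shows.

## 4. Properties of the nested scheme

We assume exact arithmetic. The first lemma requires no relation between $\theta$ and $\kappa$.

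**Lemma 4.1.** *Let $0\le\theta<1$. Every call terminates without breakdown. Its result $u$ is supported in $\Omega$, and*

$$\|P_\Omega(f-Au)\|\le\kappa\,\theta^{j+1}\|P_\Omega f\|. \tag{4.1}$$

*If $P_\Omega f=0$ then $u=0$, and otherwise $\|f-Au\|<\|f\|$.*

*Proof* The statements are clear for a leaf. Suppose that they hold for $\Omega'$ and $\Omega''$. By construction the $c_i$ are orthonormal vectors in $W_\Omega$, and $r=f-Au$ is orthogonal to them.

At the start of a step $A_\Omega^Tr\ne0$. If $A_{\Omega'}^Tr\neq0$, the first inner call strictly reduces the residual. Otherwise it returns zero, we have $A_{\Omega''}^Tr\ne0$, and the second call gives a strict reduction. Before orthogonalization we therefore have $\|r-c\|<\|r\|$, and so $r^Tc>0$. It follows that $c$ is not in the span of the list, and there is no breakdown.

Once the list spans $W_\Omega$ we have $A_\Omega^Tr=0$, so the loop is finite. Inequality (4.1) follows from the stopping test and (2.1). Finally, $Au$ is the orthogonal projection of $f$ onto a subspace of $W_\Omega$, and the stopping test excludes $Au=0$ unless $P_\Omega f=0$. ■

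In particular, a call of the root returns $x$ with $\|b-Ax\|\le\kappa\theta\|b\|$. The next theorem says that the iteration counts add.

**Theorem 4.1.** *Let $0<\theta\le(2n\kappa)^{-12}$, and let the root be called with $t$ arbitrary right-hand sides in succession. Let $\Omega$ be a node at depth $j$ that is not a leaf, and let $s(\Omega)$ be the number of its extra steps in all its calls together.*

*(a) We have $s(\Omega)\le2(j+2)\,\rho_\Omega(\theta^{j+2})$, independently of $t$.*

*(b) The list of $\Omega$ never contains more than $2s(\Omega)+1$ pairs.*

*(c) If $\Omega_0,\dots,\Omega_j=\Omega$ is the path from the root, then the total number of steps at $\Omega$ is at most $t+s(\Omega_0)+\dots+s(\Omega_j)$.*

For the proof we must control the effect of the inner errors. We do so by showing that the normalized residuals behind the stored pairs form a well-conditioned basis, although they belong to unrelated right-hand sides. For a single run of GCR, the conditioning of the residual basis is studied in [14].

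**Lemma 4.2.** *Let $\|E\|\le1-\gamma$ with $\gamma>0$, and let $\delta\le\gamma/(5m^2)$. Let $Q=[q_1,\dots,q_m]$ have columns of norm one, and let*

$$Z=[z_1,\dots,z_m]=(I-E)Q+\Delta,$$

*where the columns of $\Delta$ have norm at most $\delta$. If $q_k^Tz_i=0$ for all $k>i$, then*

$$\sigma_{\min}(Z)\ge\frac{\gamma}{2m^{3/2}},\qquad \sigma_{\min}(Q)\ge\frac{\gamma}{4m^{3/2}} .$$

*Proof* The matrix $R=Q^TZ$ is upper triangular, with diagonal entries at least $\gamma-\delta$. Since $\|Q^T\Delta\|\le m\delta$, the matrix $R+m\delta I$ has a positive semidefinite symmetric part, and its diagonal entries are at least $\gamma$.

Its inverse $X$ is therefore upper triangular with $0<X_{ii}\le1/\gamma$, and $X+X^T$ is positive semidefinite. The $2\times2$ principal minors of $X+X^T$ give $|X_{ik}|\le2/\gamma$ for $i<k$. Hence $\|X\|\le\|X\|_F\le\sqrt2\,m/\gamma$, and

$$\sigma_{\min}(R)\ge\frac{\gamma}{\sqrt2\,m}-m\delta\ge\frac{\gamma}{2m}.$$

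Now use $R=Q^TZ$ with $\|Q\|\le\sqrt m$ and $\|Z\|\le2\sqrt m$. ■

The rest of the argument compares a volume with a product of singular values. This device was used by Moret [16] for GMRES with one right-hand side and a fixed operator.

*Proof of Theorem 4.1* (a) Write $E=E_\Omega$, $P'=P_{\Omega'}$, $P''=P_{\Omega''}$, $s=s(\Omega)$ and $\rho=\rho_\Omega(\theta^{j+2})$. We may assume that $s>\rho$.

Consider one step. Let $p$, $p'$ and $p''$ be the projections onto $W_\Omega$ of the residual before, between and after the two inner calls. We have $p-p'\in W_{\Omega'}$ and $p'-p''\in W_{\Omega''}$, so that

$$p'=(I-P')p+P'p',\qquad p''=(I-P'')p'+P''p''.$$

By Lemma 4.1, $\|p'\|\le\|p\|$, and both $\|P'p'\|$ and $\|P''p''\|$ are at most $\kappa\theta^{j+2}\|p\|$. Before orthogonalization the new direction is therefore

$$c=p-p''=(I-E)p+e,\qquad\|e\|\le\delta\|p\|,\qquad\delta=2\kappa\theta^{j+2}. \tag{4.2}$$

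Nothing else will be used about the inner solvers.

Number the pairs in the final list of $\Omega$ by $1,\dots,m$ in order of creation, so that $m\le n$. When pair $i$ was created, the list consisted of the pairs $1,\dots,i-1$. Let $p_i$ be the projected residual at the start of that step, let $q_i=p_i/\|p_i\|$, and let $z_i$ be the vector (4.2) divided by $\|p_i\|$. Then

$$\mathrm{span}\{z_1,\dots,z_i\}=\mathrm{span}\{c_1,\dots,c_i\},$$

and $q_k$ is orthogonal to this space for $k>i$. Since $\delta\le\gamma/(5n^2)$, Lemmas 2.1 and 4.2 apply.

Pairs from extra steps are never deleted. Let $i$ be one of the $s$ indices of such pairs. Then step $i-1$ belongs to the same call, and $p_i=p_{i-1}-c_{i-1}c_{i-1}^Tp_{i-1}$. The stopping criterion was not met before step $i$, so (2.1) gives

$$\|p_i\|>\theta^{j+1}\|A_\Omega^Tf\|\ge\kappa^{-1}\theta^{j+1}\|P_\Omega f\|\ge\kappa^{-1}\theta^{j+1}\|p_{i-1}\| .$$

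Thus $\zeta_i=\|p_i\|/\|p_{i-1}\|\ge\theta^{j+1}/\kappa$. There is a vector $y_i\in\mathbb R^m$, supported in its first $i-1$ entries, with

$$Zy_i=c_{i-1}c_{i-1}^Tq_{i-1}=q_{i-1}-\zeta_iq_i. \tag{4.3}$$

Let $Y$ have these $s$ vectors as columns, in increasing order of $i$. The columns of $ZY$ are orthogonal and have norm at most one. Hence $\|Y\|\le1/\sigma_{\min}(Z)\le2n^{3/2}/\gamma$.

We estimate the product of the $s$ singular values of

$$F=(Q-Z)Y=EQY-\Delta Y$$

in two ways. By (4.3), the column $(Q-Z)y_i$ equals $\zeta_iq_i$ plus an element of $\mathrm{span}\{q_1,\dots,q_{i-1}\}$, and this span contains all earlier columns of $F$. The distance of the column from the span of the earlier ones is therefore at least $\zeta_i\,\sigma_{\min}(Q)$. The product of these distances is the product of the singular values, so

$$\prod_{k=1}^s\sigma_k(F)\ge\Big(\frac{\gamma\,\theta^{j+1}}{4\kappa n^{3/2}}\Big)^s .$$

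On the other hand,

$$\sigma_k(F)\le\sqrt n\,\|Y\|\,(\sigma_k(E)+\delta)\le\frac{2n^2}{\gamma}\,(\sigma_k(E)+\delta).$$

Here $\sigma_k(E)+\delta\le1$ for all $k$, and $\sigma_k(E)+\delta\le3\kappa\theta^{j+2}$ for $k>\rho$. With $\gamma=1/(2\kappa^2)$ we obtain

$$\Big(\frac{\theta^{j+1}}{32\,\kappa^5n^{7/2}}\Big)^s\le(3\kappa\theta^{j+2})^{s-\rho},$$

and hence

$$(96\,\kappa^6n^{7/2}\theta)^{-s}\le\theta^{-(j+2)\rho}.$$

Since $96\kappa^6n^{7/2}\le(2n\kappa)^6\le\theta^{-1/2}$, the left-hand side is at least $\theta^{-s/2}$. It follows that $s\le2(j+2)\rho$.

(b) Every call that leaves pairs in the list has one first step and at least one extra step. At most one further pair is present temporarily.

(c) The number of steps at a node is at most the number of its calls plus the number of its extra steps. The number of its calls is $t$ for the root, and otherwise equals the number of steps of its parent. ■

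## 5. Work and memory for problems on a grid

In this section each unknown, with its equation, is attached to a point $\xi$ of $\{1,\dots,N\}^d$, where $N\ge2$. There are at most $\nu$ unknowns per point. A box $B$ of grid points defines the subdomain $\Omega$ of all unknowns attached to it. We consider two classes of nonsingular matrices. The letter $C$ and the $O$-symbols denote constants that depend only on $d$, $\nu$ and the number $M$ below.

*Class (E): elliptic systems.* Let $G$ be any subset of the grid. Vectors are functions $u:\mathbb Z^d\to\mathbb R^\nu$ that vanish outside $G$. Fix a set $J\subset\{0,1\}^d$ that contains the unit vectors, and put $\nabla u(\xi)=(u(\xi+e)-u(\xi))_{e\in J}$ and $h=1/N$. The matrix is given by

$$v^TAu=\mathcal A(u,v)=\sum_{\xi\in\mathbb Z^d}\big(\nabla v^Ta_0\nabla u+h\,v^Ta_1\nabla u+h\,\nabla v^Ta_2u+h^2v^Ta_3u\big)(\xi).$$

The coefficient matrices satisfy $\|a_k(\xi)\|\le M$, and $z^Ta_0(\xi)z\ge\|z\|^2$ for all $z$. No smoothness or symmetry is assumed, and the lower order terms may have any sign.

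*Class (W): matrices with a Weyl-type count.* The entry $A_{ik}$ vanishes if the points of $i$ and $k$ are more than $M$ apart. For every box with longest side $\ell$ and every $\omega>0$, the matrix $A_\Omega$ has at most $M(1+\omega\ell)^d$ singular values in $[0,\omega\|A\|]$.

### 5.1. The choice of the subdomains

Let $\lambda=\lceil\log_2N\rceil$. The root is the whole grid and the leaves are single points. Any other box is cut in the first direction in which its side length $\ell$ is largest. Its children consist of its first $\ell'$ and its last $\ell'$ layers, where

$$\ell'=\lceil\ell/2\rceil+\lfloor\ell/(4\lambda)\rfloor<\ell .$$

After $i$ cuts a side has length $\ell_i\le\mu^iN+2$, where $\mu=\frac12+\frac1{4\lambda}\le\frac34$. Since $\mu^\lambda N<2$, we have $\ell_\lambda\le3$, and at most two more cuts give length one. For $i\le\lambda+2$ we also have $2^i\ell_i\le21N$. All boxes at one depth are congruent. Hence the depth of the tree is at most $d(\lambda+2)$, and

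$$\sum_{B\text{ in the tree}}|B|\le C\lambda N^d. \tag{5.1}$$

**Theorem 5.1.** *Let $A$ be nonsingular and of class (E) or (W), and let $0<\varepsilon\le1$. Put $\theta=\varepsilon\,(2\nu N^d\kappa)^{-12}$ and $\Lambda=\ln(N\kappa/\varepsilon)$. In exact arithmetic, nested GMRESR solves any $t$ systems with matrix $A$ to relative residual $\varepsilon$ in*

$$O\big(N^d\Lambda^{6d+4}+t\,N^d\Lambda^{3d+2}\big)$$

*operations, and it stores $O(N^d\Lambda^{3d+2})$ numbers. The root makes at most $t+O(\Lambda^{2d})$ steps in total.*

By Theorem 4.1 it remains to bound $\rho_\Omega$. Local solutions of elliptic equations are known to lie close to spaces of low dimension [2, 3, 10]. We need such a statement for $A^TA$, up to the artificial boundaries of the boxes and without smoothness of the coefficients. We obtain it by conjugation with an exponential weight, as in [5].

### 5.2. A weighted estimate

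Let $B$ be a box with longest side $\ell$. For a coordinate direction $k$, let $\eta$ denote multiplication by a positive multiple of $\exp(-\omega\xi_k)$.

**Lemma 5.1.** *Let $A$ be of class (E) or (W). There is a constant $C_0\ge1$ with the following property. If $1/\ell\le\omega\le1/C_0$, then*

$$\|A\|^2\|u\|\le C_0\,\omega^{-4}\,\|\eta A_\Omega^TA_\Omega\eta^{-1}u\| \tag{5.2}$$

*for all $u$ in a subspace of $\mathbb R^\Omega$ of codimension at most $C_0(\omega\ell)^d$.*

*Proof for class (W)* Scale so that $\|A\|=1$, and put $S=A_\Omega^TA_\Omega$. The entries of $S$ have modulus at most one and vanish beyond distance $2M$. The symmetric part of $\eta S\eta^{-1}$ arises from $S$ by multiplying each entry between points $\xi$ and $\xi'$ by $\cosh(\omega(\xi_k-\xi_k'))$. For $\omega\le1$ it therefore differs from $S$ by at most $C_1\omega^2$ in norm.

On the span of the eigenvectors of $S$ with eigenvalues above $(C_1+1)\omega^2$ we thus have $u^T\eta S\eta^{-1}u\ge\omega^2\|u\|^2$. This implies (5.2). By assumption the codimension of this span is at most $C(\omega\ell)^d$.

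*Proof for class (E)* Let $H=\lfloor c_0/\omega\rfloor$, where the small constant $c_0\le1$ is fixed below. We take $C_0\ge1/c_0$, so that $H\ge1$. Until the last paragraph of the proof, the constants $C$ do not depend on $c_0$.

Cover $B$ by at most $\lceil\ell/H\rceil^d$ disjoint cubes of side $H$. Let $u$ be supported in $\Omega$ and have mean zero on each cube. The discrete Poincaré inequality gives

$$\|u\|\le H\|\nabla u\|. \tag{5.3}$$

Put $w=\eta A\eta^{-1}u$, extended by zero outside $G$, and $f=\eta A_\Omega^TA_\Omega\eta^{-1}u$. With $\mathcal A_\pm(y,z)=\mathcal A(\eta^{\mp1}y,\eta^{\pm1}z)$ we have

$$\begin{aligned}\mathcal A_+(u,v)&=v^Tw&&\text{for $v$ supported in }G,\\ \mathcal A_-(v,w)&=v^Tf&&\text{for $v$ supported in }\Omega.\end{aligned} \tag{5.4}$$

Write $|\cdot|$ for norms at a single point. Let $\bar y(\xi)$ be the maximum of $|y(\xi+e)|$ over $e\in\{0,1\}^d$, so that $\|\bar y\|\le C\|y\|$. Let $\mathcal A_0(y,z)=\sum\nabla z^Ta_0\nabla y$. Pointwise, $\nabla(\eta^{\pm1}y)=\eta^{\pm1}(\nabla y+O(\omega\bar y))$, and the two weights cancel in each summand of $\mathcal A_\pm$. Since $h\le1/\ell\le\omega$, it follows that

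$$|\mathcal A_\pm(y,z)-\mathcal A_0(y,z)|\le C\omega\sum_\xi\big(\bar y\,|\nabla z|+|\nabla y|\,\bar z+\omega\,\bar y\,\bar z\big). \tag{5.5}$$

*(i) An energy estimate for $u$.* From (5.3)–(5.5),

$$\|\nabla u\|^2\le\mathcal A_0(u,u)\le H\|\nabla u\|\,\|w\|+Cc_0\|\nabla u\|^2 .$$

For small $c_0$ this gives

$$\|\nabla u\|\le2H\|w\|,\qquad\|u\|\le2H^2\|w\|. \tag{5.6}$$

*(ii) An interior estimate for $w$.* Let $\phi(\xi)=\min\{H,\mathrm{dist}_\infty(\xi,\mathbb Z^d\setminus B)\}$ and $\psi=\phi+1$. Then $\omega\psi\le2$, and $|\phi(\xi+e)-\phi(\xi)|\le1$ for $e\in\{0,1\}^d$. The function $v=\phi^2w$ is supported in $\Omega$ and satisfies

$$\nabla v=\phi^2\nabla w+O(\psi\bar w),\qquad\bar v\le\psi^2\bar w .$$

Using ellipticity, and then (5.4) and (5.5), we find

$$\begin{aligned}\|\phi\nabla w\|^2&\le\mathcal A_0(v,w)+C\|w\|\,\|\psi\nabla w\|\\&\le H^2\|w\|\,\|f\|+C\|w\|\,\|\psi\nabla w\|+C\|w\|^2 .\end{aligned}$$

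Since $\|\psi\nabla w\|^2\le2\|\phi\nabla w\|^2+C\|w\|^2$, we conclude that

$$\|\psi\nabla w\|\le C\big(\|w\|+H^2\|f\|\big). \tag{5.7}$$

*(iii) The boundary of the box.* Hardy's inequality [13, Theorem 326] states that $\sum_{i\ge1}|y_i|^2/i^2\le4\sum_{i\ge1}|y_i-y_{i-1}|^2$ if $y_0=0$. On $B$, the function $1/\phi$ is at most $1/H$ plus the sum of the reciprocal distances to the $2d$ grid hyperplanes just outside $B$. The function $u$ vanishes on these hyperplanes. We apply Hardy's inequality along grid lines, and use $\psi(\xi)\ge\phi(\xi+e)$ and (5.6), to obtain

$$\|\bar u/\psi\|\le C\big(\|u\|/H+\|\nabla u\|\big)\le CH\|w\|. \tag{5.8}$$

*(iv) Conclusion.* By (5.4), $\|w\|^2=\mathcal A_+(u,w)$ and $u^Tf=\mathcal A_-(u,w)$. Hence (5.5)–(5.8) give

$$\begin{aligned}\|w\|^2&\le\|u\|\,\|f\|+C\omega\big(\|\bar u/\psi\|\,\|\psi\nabla w\|+\|\nabla u\|\,\|w\|+\omega\|u\|\,\|w\|\big)\\&\le CH^2\|w\|\,\|f\|+Cc_0\|w\|^2 .\end{aligned}$$

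We now fix $c_0$ so small that (5.6) holds and the last term is at most $\frac12\|w\|^2$. Then $\|w\|\le CH^2\|f\|$, and (5.6) yields $\|u\|\le C\omega^{-4}\|f\|$. Since $\|A\|\le C$, this is (5.2). We have imposed at most $\nu\lceil\ell/H\rceil^d\le C(\omega\ell)^d$ linear conditions on $u$. ■

### 5.3. The rank of the error operator and the total cost

**Lemma 5.2.** *Let $A$ be nonsingular and of class (E) or (W). For every node that is not a leaf and every $0<\tau\le1$,*

$$\rho_\Omega(\tau)\le C\big(\lambda\ln(N\kappa/\tau)\big)^d .$$

*Proof* Let the box be cut in direction $k$, in which its side is $\ell$. Take

$$\omega=\frac{4\lambda}{\ell}\ln\frac{C_0\kappa N^4}{\tau}\ \ge\ \frac1\ell .$$

It suffices to show that $\rho_\Omega(\tau)\le C(\omega\ell)^d$. If $\omega>1/C_0$, this follows from $\rho_\Omega(\tau)\le\nu\ell^d$. So let $\omega\le1/C_0$.

In direction $k$, the sets $\Omega\setminus\Omega''$ and $\Omega\setminus\Omega'$ are at least $g=2\ell'-\ell+1\ge\ell/(4\lambda)$ apart. We normalize $\eta$ so that $\eta\ge1$ on the first set and $\eta\le\exp(-\omega g)$ on the second.

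For $p\in W_\Omega$ define $u$, supported in $\Omega$, by $Au=(I-P_{\Omega'})p$. Then $\|u\|\le\|A^{-1}\|\,\|p\|$, and $A_\Omega^TAu$ vanishes on $\Omega'$. The vectors $p$ for which $\eta u$ lies in the subspace of Lemma 5.1 form a subspace of codimension at most $C_0(\omega\ell)^d$. For such $p$,

$$\|\eta u\|\le C_0N^4\|A\|^{-2}\|\eta A_\Omega^TAu\|\le C_0N^4\exp(-\omega g)\|u\|\le\frac\tau\kappa\|u\| .$$

Since $\|E_\Omega p\|$ is the distance from $Au$ to $W_{\Omega''}$, we have

$$\|E_\Omega p\|\le\|A\|\,\big\|u|_{\Omega\setminus\Omega''}\big\|\le\|A\|\,\|\eta u\|\le\tau\|p\| .$$

The min-max characterization of singular values completes the proof. ■

*Proof of Theorem 5.1* The accuracy follows from Lemma 4.1, since $\kappa\theta\le\varepsilon$. Theorem 4.1 applies because $n\le\nu N^d$.

The depth of the tree, $\lambda$ and $\ln(1/\theta)$ are all $O(\Lambda)$. Lemma 5.2 therefore gives $\rho_\Omega(\theta^{j+2})=O(\Lambda^{3d})$, and so $s(\Omega)=O(\Lambda^{3d+1})$ at every node. At the root, where $j=0$, it gives $s(\Omega)=O(\Lambda^{2d})$. By Theorem 4.1, every list has length $O(\Lambda^{3d+1})$, and at every node the numbers of calls and of steps are at most $t+O(\Lambda^{3d+2})$.

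The columns of $A$ have a bounded number of nonzero entries. A call on $\Omega$ needs only those entries of $f$, $r$ and $c_i$ that lie in the nonzero rows of $A_\Omega$. All its vectors thus have $O(|B|)$ relevant entries. Apart from the inner calls, a start or a step costs $O(|B|\Lambda^{3d+1})$ operations, and a call of a leaf costs $O(1)$. Summation over the tree by (5.1) gives the bounds for work and memory. ■

For positive definite problems the same scheme can be run in the energy norm.

**Corollary 5.1.** *Let $S$ be symmetric positive definite, with entries that vanish beyond distance $M$. Suppose that, for every box with longest side $\ell$ and every $\omega>0$, its principal submatrix on the box has at most $M(1+\omega\ell)^d$ eigenvalues in $[0,\omega^2\|S\|]$. Then systems $Sx=g$ are solved to relative error $\varepsilon$ in the energy norm within the bounds of Theorem 5.1, where $\kappa^2$ bounds the condition number of $S$.*

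*Proof* Apply the algorithm to $A=S^{1/2}$ and $b=S^{-1/2}g$, but store $A_\Omega^Tf$, $A_\Omega^Tr$ and $A_\Omega^Tc_i=(Su_i)|_\Omega$ in place of $f$, $r$ and $c_i$. Since $c_i^Tr=u_i^TA^Tr$ and $c_i^Tc=u_i^TSv$, all operations are local and involve only $S$ and $g$. The proof of Lemma 5.1 for class (W) uses only the locality of $A^TA=S$ and the eigenvalue count. ■

## 6. Examples

The examples in this section are analytical; we report no numerical experiments.

The first is the model problem of [24], $-\Delta u+\beta(u_x+u_y)=f$ on the unit square, with Dirichlet conditions and central differences of step $\tilde h=1/(N+1)$. Let $\beta\ge0$ be a fixed bounded function. This includes the discontinuous choice in [24]. After multiplication by $\tilde h^2$, summation by parts shows that the matrix is of class (E), with $a_2=0$, $a_3=0$ and

$$a_0(\xi)=\mathrm{diag}_k\big(1+\tfrac12\tilde h\,\beta(\xi+e_k)\big),\qquad h\,a_1(\xi)=\big(\tfrac12\tilde h\,(\beta(\xi)+\beta(\xi+e_k))\big)_k .$$

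Once $\tilde h\sup\beta<2$, the discrete maximum principle with comparison function $x(2-x)$ gives $\|A^{-1}\|_\infty\le\frac12\tilde h^{-2}$, so that $\kappa=O(N^3)$. With $n=N^2$, Theorem 5.1 gives relative residual $1/n$ in $O(n\log^{16}n)$ operations.

For comparison, take $\beta=0$ and a unit point source in the middle of the square. If the support of an iterate $x$ stays away from the boundary, the entries of $Ax$ sum to zero, and so $\|b-Ax\|\ge n^{-1/2}$. Each product with $A$ or $A^T$ widens a support by one layer. Starting from zero, full GMRES and every GMRESR variant with polynomial inner iterations therefore need at least a constant times $\sqrt n$ products for the same accuracy.

In the second example the slowly converging components need not be smooth, and they are not known in advance. Let $S$ be the gauge Laplacian with Dirichlet conditions,

$$(Su)(\xi)=2d\,u(\xi)-\sum_{\|\xi'-\xi\|=1}U_{\xi\xi'}u(\xi'),$$

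where the $U_{\xi\xi'}=U_{\xi'\xi}^T$ are arbitrary orthogonal $\nu\times\nu$ matrices. Let $S_B$ be its principal submatrix on a box. We expand the exponential in closed walks and bound the trace of each product of orthogonal matrices by $\nu$. This gives

$$\mathrm{tr}\exp(-\tau S_B)\le\nu\ell^d\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\tau(1-\cos\varphi)}\,d\varphi\Big)^d\le C\ell^d\tau^{-d/2}.$$

Since $\|S\|\le4d$, the choice $\tau=\omega^{-2}$ yields the count required in Corollary 5.1. Comparison with the scalar Laplacian applied to $|u|$ shows that the condition number is $O(N^2)$. The cost is therefore nearly linear, uniformly in the matrices $U_{\xi\xi'}$. Nearly linear solvers for such matrices, on general graphs, are obtained in [15] by randomized sparsification and elimination.

The last example shows the effect of keeping the lists.

**Proposition 6.1.** *Let $n=2^L$, and let $A$ be bidiagonal with no zero on its two diagonals. Let the tree be obtained by halving index intervals without overlap, down to single unknowns. For almost every $b$ and all sufficiently small $\theta>0$, nested GMRESR makes $O(n\log^2n)$ calls of leaves. If the lists are instead emptied at the end of every call, it makes $n^2$ such calls.*

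*Proof* The matrix $A_{\Omega''}^TA_{\Omega'}$ has exactly one nonzero entry, and $W_{\Omega'}\cap W_{\Omega''}=\{0\}$. So exactly one principal angle between these spaces differs from $\pi/2$, and it is not zero. Hence $E_\Omega$ has rank one, and the first statement follows from Theorem 4.1.

For the second, take first $\theta=0$, so that all inner solves are exact. Let $y$ span the range of $E_\Omega$, and put $K=I-E_\Omega$ and $p=P_\Omega f$. Unless $p$ is zero or an eigenvector of $K$, the first step leaves a nonzero projected residual $\Phi(p)$. This vector is orthogonal to $Kp$ and lies in the $K$-invariant plane spanned by $p$ and $y$. The second step then ends the call.

If moreover $y^TKp\neq0$, then $\Phi(p)$ and $y$ span that plane. So $\Phi(p)$ determines the line through $Kp$, and by homogeneity it determines $p$. Thus the rational map $\Phi$ is injective on a nonempty open set. Its Jacobian is then nonsingular almost everywhere, and preimages of null sets under $\Phi$ are null sets.

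The projected inputs of the four inner calls are the images of $p$ and $\Phi(p)$ under $P_{\Omega'}$ and $P_{\Omega''}(I-P_{\Omega'})$. These linear maps are onto $W_{\Omega'}$ and $W_{\Omega''}$. By induction on the height of the node, for almost every input every call of a non-leaf makes two steps. This gives $4^L=n^2$ calls of leaves. The run contains finitely many stopping tests, and their outcomes are the same for all sufficiently small $\theta>0$. ■

## 7. Conclusions

When GMRESR is applied recursively to least squares problems on subdomains, with sufficiently tight inner tolerances and with its search directions kept, the iteration counts of the levels add. In exact arithmetic this holds for every nonsingular matrix. For the classes (E) and (W) it gives work and memory within logarithmic factors of the size of the grid, although the method receives no information about the slowly converging components.

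The result is asymptotic. The powers of the logarithm are large, and the constants are not uniform in the contrast of the coefficients or in the Péclet number. The deepest tolerances correspond to $O(\log N\,\log(N\kappa/\varepsilon))$ digits, and rounding errors have not been analysed. It remains open whether the counts still add when one tolerance is used on all levels.

## REFERENCES

1. O. Axelsson and P. S. Vassilevski. *A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning.* SIAM J. Matrix Anal. Appl., 12, 625–644, 1991.
2. I. Babuška and R. Lipton. *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems.* Multiscale Model. Simul., 9, 373–406, 2011.
3. M. Bebendorf and W. Hackbusch. *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients.* Numer. Math., 95, 1–28, 2003.
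4. A. Brandt, J. Brannick, K. Kahl and I. Livshits. *Bootstrap algebraic multigrid: status report, open problems, and outlook.* arXiv:1406.1819, 2014.
5. J.-M. Combes and L. Thomas. *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators.* Comm. Math. Phys., 34, 251–270, 1973.
6. T. Eirola and O. Nevanlinna. *Accelerating with rank-one updates.* Linear Algebra Appl., 121, 511–520, 1989.
7. S. C. Eisenstat, H. C. Elman and M. H. Schultz. *Variational iterative methods for nonsymmetric systems of linear equations.* SIAM J. Numer. Anal., 20, 345–357, 1983.
8. T. Elfving. *Block-iterative methods for consistent and inconsistent linear equations.* Numer. Math., 35, 1–12, 1980.
9. C. Farhat, L. Crivelli and F.-X. Roux. *Extending substructure based iterative solvers to multiple load and repeated analyses.* Comput. Methods Appl. Mech. Engrg., 117, 195–209, 1994.
10. M. Faustmann, J. M. Melenk and D. Praetorius. *$\mathcal H$-matrix approximability of the inverses of FEM matrices.* arXiv:1308.0499, 2013.
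11. S. Güttel and L. Nyman. *Flexible GMRES converges in two phases.* arXiv:2604.27971, 2026.
12. S. Güttel and L. Nyman. *An Elman-type bound for flexible GMRES.* arXiv:2612.06045, 2026.
13. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, second edition. Cambridge University Press, 1952.
14. P. Jiránek, M. Rozložník and M. H. Gutknecht. *How to make simpler GMRES and GCR more stable.* SIAM J. Matrix Anal. Appl., 30, 1483–1499, 2008.
15. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman. *Sparsified Cholesky and multigrid solvers for connection Laplacians.* In Proc. 48th ACM Symposium on Theory of Computing, 842–850, 2016.
16. I. Moret. *A note on the superlinear convergence of GMRES.* SIAM J. Numer. Anal., 34, 513–516, 1997.
17. Y. Notay and P. S. Vassilevski. *Recursive Krylov-based multigrid cycles.* Numer. Linear Algebra Appl., 15, 473–487, 2008.
18. H. Owhadi. *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games.* SIAM Rev., 59, 99–149, 2017.
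19. Y. Saad. *A flexible inner-outer preconditioned GMRES algorithm.* SIAM J. Sci. Comput., 14, 461–469, 1993.
20. R. S. Sampath, B. Philip, S. Allu and S. Simunovic. *Recursive Schur decomposition.* arXiv:1210.6266, 2012.
21. K. M. Soodhalter, E. de Sturler and M. Kilmer. *A survey of subspace recycling iterative methods.* arXiv:2001.10347, 2020.
22. N. Spillane. *An adaptive multipreconditioned conjugate gradient algorithm.* SIAM J. Sci. Comput., 38, A1896–A1918, 2016.
23. A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory.* Springer, Berlin, 2005.
24. H. A. van der Vorst and C. Vuik. *GMRESR: a family of nested GMRES methods.* Numer. Linear Algebra Appl., 1, 369–386, 1994.
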